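# Optimal Thresholding in Linear Bandits at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $\epsilon$-thresholding in linear bandits when the error probability $\delta$ is fixed rather than sent to zero. In this regime the known instance-specific lower bound can be too small by a factor of the dimension $d$. We show that the right benchmark is the sample size of an oracle that knows the parameter and uses the best fixed design. For every arm set and every smooth local window of parameters, the sample complexity of any correct adaptive algorithm has tails at least as heavy as the oracle's, up to logarithms of $d$. If the threshold is also perturbed, one elimination algorithm is optimal on average up to a universal constant and explicit lower-order terms. Some averaging is necessary for such results.

## 1 Introduction

In the Thresholding Bandit Problem (TBP) a learner must report which of $K$ arms have mean above $\rho$, and may err on arms within $\epsilon$ of $\rho$ (Locatelli et al., 2016). For linear rewards, Ochoa Rivera and Tewari (2024) showed that the expected number of samples scales as $T^\star_\theta\log(1/\delta)$ when $\delta\to0$, for an explicit characteristic time $T^\star_\theta$.

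Their motivation is scientific screening, where candidates are numerous and $\delta$ is about $0.05$. The asymptotic formula can then be misleading. It measures the cost of classifying each arm separately, whereas the learner must classify all arms at once.

The same paper describes an oracle. It knows $\theta$, fixes an allocation, and samples until least squares is likely to estimate every mean to within its gap. The exact sample size $\Gamma_\theta$ of this oracle contains a Gaussian width and can be of order $d\,T^\star_\theta$. Elimination methods nearly attain it. The question is whether an adaptive algorithm must pay it.

At a single parameter the answer is no, since an algorithm can guess $\theta$ and check the guess (Section 5). We show that such gains cannot be sustained across a neighbourhood.

### 1.1 Contributions

- **A lower bound by the oracle complexity (Theorem 3.1).** Take any arm set, any $\rho$ and any $\epsilon\ge0$. Suppose a correct algorithm needs at most $n$ samples on nearly all of a smooth window of parameters. Then $\Gamma_\theta=O(n\log d\log\log d)$ on nearly all of that window. The window can be centred anywhere and can shrink at the rate $n^{-1/2}$.

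- **The average-case complexity up to a universal constant (Theorem 4.2).** When $\theta$ and $\rho$ are both perturbed, the optimal mean sample size has the order of $\mathbb E\,\Gamma_\theta$, up to additive terms logarithmic in $1/\epsilon$. The constant does not depend on $d$, $K$, $\epsilon$, $\delta$ or the arms. One algorithm attains this without knowing the perturbation.

- **A technique.** We turn an adaptive algorithm into a fixed design by averaging its allocation under a Gaussian posterior. Applying this to translated copies of the problem gives a contraction from one scale of gaps to the next.

### 1.2 Related work

The oracle allocation goes back to Soare et al. (2014). Jedra and Proutiere (2020) and Degenne et al. (2020) gave asymptotically optimal algorithms for linear pure exploration. For linear TBP at fixed $\delta$, Mason et al. (2022) proved a lower bound of order $T^\star_\theta\log(1/\delta)$. Their upper bound is $T^\star_\theta\log(K/\delta)$ times the number of elimination phases.

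Katz-Samuels et al. (2020) replaced the union bound by a Gaussian width in best arm identification (BAI). They proved that this term is necessary for a non-interactive oracle, and noted that their argument does not cover adaptive algorithms. Maiti et al. (2026) showed that a Gaussian width governs the minimax cost of non-adaptive $\epsilon$-BAI, and that adaptivity can beat it polynomially. Adaptive lower bounds that exceed the change-of-measure bound are known for particular arm sets (Chen et al., 2017; Chandak et al., 2026). To our knowledge, ours is the first instance-dependent Gaussian width lower bound against adaptive algorithms that holds for every arm set.

In unstructured bandits, sharp bounds at moderate confidence average over permutations of the arms (Simchowitz et al., 2017; Aronow et al., 2026). A general arm set has no symmetries, so we average over small perturbations instead. This follows Le Cam's (1953) treatment of superefficiency and smoothed analysis (Spielman and Teng, 2004).

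Gaussian priors are a classical tool against adaptivity (Wasilkowski, 1986). Our use of successively narrower posteriors is in the spirit of stochastic localization (Eldan, 2013). Our algorithm adapts the elimination schemes of Fiez et al. (2019), Katz-Samuels et al. (2020) and Mason et al. (2022). What is new is the proof of its optimality.

## 2 Problem Formulation

The arms $\mathcal A=\{1,\dots,K\}$ have nonzero features $x_a$ spanning $\mathbb R^d$. Pulling $a$ returns $x_a^\top\theta$ plus independent $N(0,1)$ noise. An algorithm is given $\rho$, $\epsilon\ge0$ and $\delta\in(0,1/16]$. It samples adaptively, may randomize, stops at a time $\tau$, and returns $\phi\subseteq\mathcal A$. The set $\phi$ is *valid* if it contains every arm with mean above $\rho+\epsilon$ and no arm with mean at most $\rho-\epsilon$.

**Definition 2.1.** An algorithm is $(\epsilon,\delta)$-*correct* if, for every $\theta$, it stops almost surely and returns a valid set with probability at least $1-\delta$. We write $\bar\tau_\theta=\mathbb E_\theta\tau$.

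A *design* is a matrix $B=\sum_a\beta_ax_ax_a^\top$ together with its weights $\beta_a\ge0$. Its *mass* is $|B|=\sum_a\beta_a$. For invertible $B$, let $Z_B\sim N(0,B^{-1})$, which is the least-squares error under $B$. Infima are taken over invertible designs. The gaps are $\Delta_a=|x_a^\top\theta-\rho|+\epsilon$.

**Definition 2.2.** The *oracle complexity* is
$$\Gamma_\theta=\inf\big\{|B|:\ \mathbb P\big(|x_a^\top Z_B|<\Delta_a\text{ for all }a\big)\ge1-\delta\big\}.$$

By Gaussian concentration, $\Gamma_\theta$ has the order of $\gamma^\star_\theta+T^\star_\theta\log(1/\delta)$, where
$$\gamma^\star_\theta=\inf_{|B|=1}\Big(\mathbb E\max_a\frac{|x_a^\top Z_B|}{\Delta_a}\Big)^2,\qquad T^\star_\theta=\inf_{|B|=1}\max_a\frac{2\|x_a\|^2_{B^{-1}}}{\Delta_a^2}.$$

For $S\subseteq\mathcal A$ put
$$w(S,B)=\mathbb E\max_{a\in S}|x_a^\top Z_B|,\qquad \sigma(S,B)=\max_{a\in S}\|x_a\|_{B^{-1}}.$$
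Both vanish for $S=\emptyset$, both scale as $t^{-1/2}$ under $B\mapsto tB$, and $\sigma\le\sqrt{\pi/2}\,w$. The letters $c,C$ denote positive universal constants that may change from line to line.

We use four standard facts; see Boucheron et al. (2013) for F2 and F3.

- **F1.** If $Z,Z'$ are centred Gaussian vectors with $\mathrm{Cov}\,Z\preceq\mathrm{Cov}\,Z'$, then $\mathbb Ef(Z)\le\mathbb Ef(Z')$ for convex $f$.
- **F2.** Let $X=\max_a(|y_a^\top Z|-c_a)$ for a Gaussian vector $Z$, where each $y_a^\top Z$ has variance at most $\sigma^2$. Then $\mathrm{Var}\,X\le\sigma^2$, so $\mathbb EX$ is within $\sigma$ of any median. Also $\mathbb P(X>\mathbb EX+t\sigma)\le e^{-t^2/2}$.
- **F3.** $w(S_1\cup\dots\cup S_J,B)\le\max_jw(S_j,B)+\sqrt{2\log J}\,\max_j\sigma(S_j,B)$.
- **F4.** If $\theta\sim N(m,B^{-1})$ and an adaptive procedure stops with design $A$, the posterior is Gaussian with covariance $(B+A)^{-1}$.

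In thought experiments, *observing* a design $D$ means receiving $D^{1/2}\theta+G$, with $G$ a fresh standard Gaussian vector. F4 applies to these observations too.

By Kiefer and Wolfowitz (1960), some design of mass one has $\max_a\|x_a\|^2_{B^{-1}}=d$. We choose coordinates in which this design is $I/d$. Then $\|x_a\|\le1$, and $tI$ is a design of mass $td$.

## 3 Sample Complexity Lower Bound

### 3.1 Geometric Intuition

The hyperplanes $x_a^\top\theta=\rho$ cut the parameter space into cells. Under a Gaussian prior, a correct algorithm can stop only when its posterior fits inside one cell, up to the tolerance. This is the oracle's condition, but it holds at the posterior mean and not at $\theta$.

In high dimension the distinction matters. The posterior mean can sit at the centre of a round cell while almost all the posterior mass lies close to the boundary, where $\Gamma_\theta$ is much larger.

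Translations remove this obstacle. A learner can simulate the instance $\theta+\zeta$ by adding $x_a^\top\zeta$ to its rewards. In a smooth window, an algorithm that is fast at most parameters is also fast at most small translates. A hyperplane at distance $r$ passes very close to the posterior mean in one of a bounded number of translates. The designs used on these translates must therefore have accuracy much better than $r$, and we can repeat the argument at the next scale.

### 3.2 Lower bound

A probability measure $\pi$ on $\mathbb R^d$ is an *$s$-window* if its density is positive and has a $(1/s)$-Lipschitz logarithm. An example is the density proportional to $\exp(-\|\theta-\theta_0\|/s)$.

**Theorem 3.1.** *Let $L_d=\log_2(4d)$. For every arm set, every $\rho$, every $(\epsilon,\delta)$-correct algorithm, every $s$-window $\pi$, every $n\ge d^3\log(1/\delta)/s^2$ and every $\alpha\in(0,1/2]$,*
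$$\pi\Big\{\theta:\ \Gamma_\theta>C\,n\,L_d\log\frac{L_d}{\alpha}\Big\}\ \le\ C\,\pi\{\theta:\ \bar\tau_\theta>n\}+\alpha .$$

The algorithm may be tailored to $\pi$. We need two lemmas. The first is the change-of-measure bound of Ochoa Rivera and Tewari (2024), in a form that includes arms inside the tolerance band.

**Lemma 3.2.** *Suppose a correct algorithm has $\bar\tau_\theta<\infty$. Its expected design $\bar A$ under $\theta$ has mass $\bar\tau_\theta$, is invertible, and satisfies*
$$\|x_a\|^2_{\bar A^{-1}}\le\frac{2\Delta_a^2}{\log(1/\delta)}\qquad\text{for all }a.$$

*Proof.* Fix $a$ and $\eta>0$, and let $A=\bar A+\eta I$. One of the events $\{a\in\phi\}$ and $\{a\notin\phi\}$ has probability at least $1/2$ under $\theta$. Move $\theta$ along $A^{-1}x_a$ to a point $\theta'$ where that event is an error. This requires changing the mean of $a$ by at most $\Delta_a+\eta$.

By Lemma 1 of Kaufmann et al. (2016), $\frac12\|\theta-\theta'\|_{\bar A}^2$ is at least the binary relative entropy between the two probabilities of any event determined by the stopping time. Hence
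$$\frac{(\Delta_a+\eta)^2}{2\|x_a\|^2_{A^{-1}}}\ge\frac12\|\theta-\theta'\|^2_{\bar A}\ge\frac12\log\frac1{4\delta}\ge\frac14\log\frac1\delta .$$
Let $\eta\to0$. Invertibility follows because the arms span $\mathbb R^d$. ∎

The second lemma shows that the expected design also controls a Gaussian width.

**Lemma 3.3.** *Let $\theta\sim N(m,B^{-1})$, let $(y_a)_{a\in S}$ be vectors, and let $\ell>0$. A procedure draws levels $c_{a,j}$, for $a\in S$ and $j\le J$, independently of $\theta$. It then samples adaptively, with finite expected design $\bar A$, and declares each $y_a^\top\theta$ to be above or below each $c_{a,j}$. Say that it errs if some pair with $|y_a^\top\theta-c_{a,j}|>\ell$ is declared wrongly.*

*Suppose that it errs with probability at most $1/8$, and that for every $a\in S$,*
$$\|y_a\|_{B^{-1}}\le\ell,\qquad \mathbb E\min_j|y_a^\top m-c_{a,j}|\le\ell .$$
*Then $\mathbb E\max_{a\in S}|y_a^\top Z_{B+2\bar A}|\le6\ell$. Here $\bar A$ and the error probability are averaged over $\theta$.*

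*Proof.* Let $\omega$ be the transcript, including the levels. The posterior is $N(m_\omega,(B+A_\omega)^{-1})$. Put
$$d_a(\omega)=\min_j|y_a^\top m_\omega-c_{a,j}|,\qquad F_\omega(z)=\max_{a\in S}\big(|y_a^\top z|-d_a(\omega)\big).$$
Since $m_\omega=\mathbb E[\theta\mid\omega]$, we have $\mathbb E|y_a^\top(m_\omega-m)|\le\ell$. Therefore $\mathbb E\,d_a\le2\ell$.

If $F_\omega(z)>\ell$, then for some $(a,j)$ the numbers $y_a^\top(m_\omega\pm z)$ lie on opposite sides of $c_{a,j}$, both farther than $\ell$ from it. So the declarations are wrong at one of the points $m_\omega\pm z$. The posterior is symmetric about $m_\omega$, and thus
$$\mathbb P\big(F_\omega(\theta-m_\omega)>\ell\mid\omega\big)\le2\,\mathbb P(\text{error}\mid\omega).$$

Call $\omega$ *good* if $\mathbb P(\text{error}\mid\omega)\le1/4$. Good transcripts have probability at least $1/2$. For good $\omega$, F2 gives $\mathbb E[F_\omega(\theta-m_\omega)\mid\omega]\le2\ell$. Let $\mathbb E'$ denote expectation over $\omega$ conditioned on being good. Then $\mathbb E'd_a\le4\ell$ and $\mathbb E'A_\omega\preceq2\bar A$.

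We now couple all the posteriors. Let $R=(B+2\bar A)^{-1/2}$ and $P_\omega=R(B+A_\omega)R$, so that $\mathbb E'P_\omega\preceq I$. For a single standard Gaussian vector $G$, the vector $Z_\omega=RP_\omega^{-1/2}G$ has covariance $(B+A_\omega)^{-1}$.

The scalar inequality $t^{-1/2}\ge(3-t)/2$ gives $M:=\mathbb E'P_\omega^{-1/2}\succeq I$. Hence $\bar Z=\mathbb E'Z_\omega=RMG$ has covariance $RM^2R\succeq(B+2\bar A)^{-1}$. For every value of $G$, convexity gives
$$\max_a|y_a^\top\bar Z|-4\ell\ \le\ \max_a\big(|y_a^\top\bar Z|-\mathbb E'd_a\big)\ \le\ \mathbb E'F_\omega(Z_\omega).$$
Take the expectation over $G$ and apply F1. ∎

*Proof of Theorem 3.1.*

**Step 1: a Gaussian prior.** The convolution of $\pi$ with $N(0,(s^2/d)I)$ is again an $s$-window. The ratio of its density to that of $\pi$ lies between $\mathbb Ee^{-\|G\|/\sqrt d}$ and $\mathbb Ee^{\|G\|/\sqrt d}$, hence between universal constants. After dividing $\alpha$ by a constant, we may replace $\pi$ by this convolution.

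We reveal the centre of the Gaussian at the start. Conditionally on it, $\theta$ is Gaussian, and its precision is a design of mass $d^2/s^2\le n$.

**Step 2: notation.** Put
$$u_a=\frac{x_a}{\|x_a\|},\quad b_a=\frac\rho{\|x_a\|},\quad\epsilon_a=\frac\epsilon{\|x_a\|},\quad\tilde\Delta_a=\frac{\Delta_a}{\|x_a\|}=|u_a^\top\theta-b_a|+\epsilon_a .$$
Let $\tilde w,\tilde\sigma$ be $w,\sigma$ with $u_a$ in place of $x_a$. Set
$$r_k=2^k\sqrt{\frac{\log(1/\delta)}n}\quad(0\le k\le\bar k:=\lceil\log_2d\rceil),\qquad\Lambda=\log\frac{2L_d}{\alpha\delta},\qquad n'=\frac{n\Lambda}{\log(1/\delta)}.$$
There are at most $L_d$ scales. Moreover $r_{\bar k}\le2s/\sqrt d$ and $n\le n'\le Cn\log(L_d/\alpha)$.

Let $U=\{\theta:\bar\tau_\theta>n\}$. A design of mass at most $n$ has operator norm at most $n$, so Lemma 3.2 gives
$$\tilde\Delta_a\ge r_0/\sqrt2\qquad\text{for all }a\text{ and all }\theta\notin U.\tag{1}$$

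Let $\xi_j$ be uniform on $[-1,1]$ and $g_j$ standard normal, all independent. The product $\xi_jg_j$ has full support and finite mean. By Dini's theorem there is a universal integer $J$ such that
$$\mathbb E\min_{j\le J}|z+\xi_jg_j|\le\tfrac1{48}\qquad\text{for all }|z|\le2.\tag{2}$$
Fix $\kappa=1/(32J)$.

**Step 3: most translates are fast.** For $h\in\mathbb R^d$ let
$$M_h(\theta)=\sup_{0<t\le r_{\bar k}}\frac1{2t}\int_{-t}^t\mathbf 1_U(\theta+t'h)\,dt' .$$
We claim that
$$\pi(M_h>\kappa)\le3\kappa^{-1}e^{4r_{\bar k}\|h\|/s}\,\pi(U).$$
On a line parallel to $h$, cover a compact part of $\{M_h>\kappa\}$ by intervals in which $U$ has density above $\kappa$. By the Vitali lemma, the triples of some disjoint subfamily still cover it. The density of $\pi$ at a point of a triple is at most $e^{4r_{\bar k}\|h\|/s}$ times its value at any point of the original interval. Summing over the intervals and integrating over lines proves the claim.

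Put $\beta(\theta)=\mathbf 1_U(\theta)+\mathbb P_G(M_G(\theta)>\kappa)$. Since $\mathbb Ee^{8\|G\|/\sqrt d}\le C$,
$$\int\beta\,d\pi\le C\pi(U).\tag{3}$$
For $\xi$ uniform on $[-1,1]$, every $\theta$ and every $r\le r_{\bar k}$, we also have
$$\mathbb P_{\xi,G}(\theta+r\xi G\in U)\le\mathbb E_GM_G(\theta)\le\kappa+\beta(\theta).\tag{4}$$

**Step 4: a thought experiment.** We observe a sequence of designs. For $k=\bar k,\dots,0$ this produces nested sets $S_k$ and posteriors $N(m_k,B_k^{-1})$ with
$$\tilde w(S_k,B_k)\le\frac{r_k}8,\qquad\tilde\sigma(S_k,B_k)\le\frac{r_k}{8\sqrt{2\Lambda}}.\tag{5}$$
By F1 and F2, every centred Gaussian vector $Z$ with covariance at most $B_k^{-1}$ then satisfies
$$\mathbb P\Big(\max_{a\in S_k}|u_a^\top Z|>r_k/4\Big)\le e^{-\Lambda}.\tag{6}$$
We abandon the experiment if the posterior mean of $\beta(\theta)$ ever exceeds $\kappa$. By Doob's inequality and (3), this has probability at most $C\pi(U)$.

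To start, let $S_{\bar k}=\mathcal A$ and observe $tI$ with $t=128(d+\Lambda)/r_{\bar k}^2$. This gives (5) and has mass at most $Cn'$.

Suppose (5) holds for some $k\ge1$. Put $r=r_{k-1}$, $\ell=r/48$ and
$$S_{k-1}=\{a\in S_k:\ |u_a^\top m_k-b_a|\le r,\ \epsilon_a\le\ell\}.$$

*(a) Variances.* The posterior probability of $U$ is at most $\kappa$. Together with (6), this shows that some parameter outside $U$ has $\tilde\Delta_a\le r+r/2+\ell\le2r$ for all $a\in S_{k-1}$. By Lemma 3.2 at that parameter, some design $D$ of mass at most $Cn'$ satisfies
$$\tilde\sigma(S_{k-1},D)\le\min\big\{\ell,\ r/(8\sqrt{2\Lambda})\big\}.$$
Observe such a design, and let $N(m',B'^{-1})$ be the new posterior.

Given the past, $m'-m_k$ is centred Gaussian with covariance at most $B_k^{-1}$. We also abandon the experiment if $\max_{a\in S_k}|u_a^\top(m'-m_k)|>r/2$. By (6), this has probability at most $e^{-\Lambda}$. Otherwise $|u_a^\top m'-b_a|\le2r$ for all $a\in S_{k-1}$.

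*(b) Width.* Consider the following hypothetical procedure under the prior $N(m',B'^{-1})$. It draws independent shifts $\zeta_j=r\xi_jG_j$ for $j\le J$. For each $j$, it runs independent copies of the given algorithm on the simulated instance $\theta+\zeta_j$. Each copy is cut off after $16n$ pulls, and the answers are combined by a majority vote on each arm.

If $\theta+\zeta_j\notin U$, each copy returns a valid set with probability at least $7/8$. The vote is valid whenever more than half the copies are. A universal number of copies therefore makes it valid with probability at least $1-1/(16J)$. By (4), some $\theta+\zeta_j$ lies in $U$ with probability at most $2J\kappa=1/16$. So all $J$ votes are valid with probability at least $7/8$.

A valid vote places $u_a^\top\theta$ correctly relative to $c_{a,j}=b_a-u_a^\top\zeta_j$, unless the two are within $\epsilon_a\le\ell$ of each other. By (2), $\mathbb E\min_j|u_a^\top m'-c_{a,j}|\le\ell$. Lemma 3.3 now gives a design $\bar A$ of mass at most $Cn$ with
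$$\tilde w(S_{k-1},B'+2\bar A)\le6\ell=r/8 .$$
Observe $2\bar A$. This establishes (5) for $k-1$.

**Step 5: conclusion.** Suppose that the experiment is completed, that $\theta\notin U$, and that $\max_{a\in S_k}|u_a^\top(\theta-m_k)|\le r_k/4$ for every $k$. By Step 4, this fails with probability at most
$$C\pi(U)+2L_de^{-\Lambda}\le C\pi(U)+\alpha.$$
The final precision $B$ is a design of mass at most $CL_dn'$, and $B\succeq B_k$ for every $k$.

For an arm $a$, let $k$ be the least index with $a\in S_k$. If $k\ge1$, then either $|u_a^\top\theta-b_a|>r_k/4$ or $\epsilon_a>r_k/96$. If $k=0$, inequality (1) applies. In all cases $\tilde\Delta_a>r_k/96$.

Now take a fresh vector $Z_{576B}$, which has the law of $Z_B/24$. By (6), with probability at least $1-L_de^{-\Lambda}\ge1-\delta$, it satisfies $|u_a^\top Z_{576B}|\le r_k/96$ for all $k$ and all $a\in S_k$. So $576B$ is feasible in Definition 2.2, and $\Gamma_\theta\le CL_dn'$. ∎

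## 4 Algorithm

From now on $\epsilon>0$, and the scales are $r_k=2^k\epsilon$. Define
$$W(S)=\inf_{|B|=1}w(S,B)^2,\qquad g(S)=\inf_{|B|=1}\sigma(S,B)^2,\qquad V(S)=W(S)+g(S)\log\frac1\delta .$$
These quantities increase with $S$. The design $I/d$ shows that $V(\mathcal A)\le d^2+d\log(1/\delta)$.

### 4.1 Sampling Rule

Let $\delta_k=2^{-k-1}\delta$. For each nonempty $S$, we add suitable multiples of near-optimal designs for $W(S)$ and $g(S)$. This gives a design $D=D(S,k)$ with
$$w(S,D)\le\frac{r_k}8,\qquad\sigma(S,D)\le\frac{r_k}{8\sqrt{2\log(1/\delta_k)}},\qquad|D|\le C(k+2)\frac{V(S)}{r_k^2}.\tag{7}$$

We use the rounding theorem of Allen-Zhu et al. (2021). For any invertible design $D$, it provides at most $C(|D|+d)$ pulls whose design matrix dominates $D$.

### 4.2 Stopping Rule

The algorithm works from coarse scales to fine ones. It stops when no arm is active or the scale $\epsilon$ has been completed. Let $k_0$ be the least $k\ge0$ with $r_k^2\ge V(\mathcal A)$.

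> **Algorithm 1 (Width-based elimination)**
>
> Set $S_{k_0}=\mathcal A$. For $k=k_0,k_0-1,\dots,0$, while $S_k\ne\emptyset$:
>
> 1. Round $D(S_k,k)$, make the pulls, and compute the least-squares estimate $\hat\theta_k$ from these pulls alone.
> 2. If $k\ge1$, set $S_{k-1}=\{a\in S_k:|x_a^\top\hat\theta_k-\rho|\le r_k/2\}$. If $k=0$, set $S_{-1}=\emptyset$.
> 3. Put each $a\in S_k\setminus S_{k-1}$ in $\phi$ exactly when $x_a^\top\hat\theta_k>\rho$.

### 4.3 Sample complexity analysis

Write $N_1=d(k_0+1)$ for the cost of rounding. The proofs of both theorems below are in the Appendix.

**Theorem 4.1.** *Algorithm 1 is $(\epsilon,\delta)$-correct. For every $\theta$ and $\rho$,*
$$\bar\tau_\theta\le C\big((k_0+1)^2\,\Gamma_\theta+N_1\big).$$

Thus Theorem 3.1 is tight up to logarithms. When the threshold is also perturbed, the logarithmic factors disappear on average. Let
$$S(r)=\{a:|x_a^\top\theta-\rho|\le r\},\qquad Q=\frac{V(S(\epsilon))}{\epsilon^2}.$$
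Up to constants, $Q$ is the cost of estimating, uniformly to accuracy $\epsilon$, only the arms in the tolerance band.

**Theorem 4.2.** *Let $\theta\sim N(\theta_0,B_0^{-1})$, for any $\theta_0$ and any invertible design $B_0$. Let $\rho$ be independent of $\theta$, with a positive density whose logarithm is $(1/s)$-Lipschitz, where $s\ge\epsilon$. The learner is told $\rho$. Put*
$$N_0=|B_0|+\frac{V(\mathcal A)}{s^2}\log_2\frac{4s}\epsilon .$$
*With expectations taken over $\theta$, $\rho$ and the rewards:*

1. *$c\,\mathbb EQ\le\mathbb E\,\Gamma_\theta\le C(\mathbb EQ+N_0)$.*
2. *Every algorithm that is $(\epsilon,\delta)$-correct for each $\rho$ satisfies $\mathbb E\tau\ge c\,\mathbb E\,\Gamma_\theta-N_0$.*
3. *Algorithm 1 satisfies $\mathbb E\tau\le C(\mathbb E\,\Gamma_\theta+N_0+N_1)$.*

For fixed arms and fixed distributions, $N_0+N_1=O(\log(1/\epsilon))$ as $\epsilon\to0$, whereas $\mathbb EQ$ grows at least like $1/\epsilon$. The inequalities are linear in the law of $\theta$, so $\theta_0$ may itself be random.

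If the model has an intercept, the threshold can stay fixed at a value $\rho_0$. Indeed, suppose $x_a^\top e=1$ for all $a$. Adding $\rho_0-\rho$ to each reward turns the instance $(\theta,\rho)$ into $(\theta+(\rho_0-\rho)e,\rho_0)$, with the same gaps.

## 5 Examples

**The characteristic time misses a factor $d$ on an open set.** Let $d\ge2$ and $\epsilon\le1$. Take the arms $(t,z)$, where $t\in\frac\epsilon2\mathbb Z\cap[-5,5]$ and $z$ ranges over a $\frac12$-net of the unit sphere in $\mathbb R^{d-1}$. Suppose that $\theta=(\theta_1,\theta')$ satisfies $\frac12<\theta_1<2$ and $\|\theta'\|<1$, and that $|\rho|<1$. Then every $z$ occurs in some arm of $S(\epsilon)$.

Let $B$ have mass one, and let $B'$ be its $z$-block. Then $\mathrm{tr}B'=1$ and $B^{-1}\succeq\mathrm{diag}(0,B'^{-1})$. By F1,
$$w(S(\epsilon),B)\ge\tfrac12\mathbb E\|Z_{B'}\|\ge c\sqrt{\mathrm{tr}B'^{-1}}\ge c(d-1).$$
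Lemma 7.1 gives $\Gamma_\theta\ge cd^2/\epsilon^2$, whereas $T^\star_\theta\le2d/\epsilon^2$. This set of instances does not shrink with $\epsilon$. For fixed $\delta$ and small $\epsilon$, Theorem 4.2 therefore improves the change-of-measure bound there by a factor of order $d$.

**The oracle complexity is not a pointwise lower bound.** Let the arms be a $\frac12$-net of the unit sphere in $\mathbb R^d$ that contains the standard basis. Take $\rho=0$, $\epsilon\le1$, $\delta=1/16$ and $d$ large. As above, $\Gamma_0\ge cd^2/\epsilon^2$.

Pull each basis vector $N=\lceil2d^{2/3}/\epsilon^2\rceil$ times. The statistic $N\|\hat\theta\|^2$ has mean $d+\lambda$ and variance $2d+4\lambda$, where $\lambda=N\|\theta\|^2$. If it is at most $d+d^{2/3}$, return $\emptyset$. Otherwise use $Cd^2/\epsilon^2$ more pulls to estimate $\theta$ within distance $\epsilon$ with probability $31/32$, and threshold the estimate.

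If $\|\theta\|<\epsilon$, every answer is valid. If $\|\theta\|\ge\epsilon$, Chebyshev's inequality bounds the probability of stopping early by $1/32$. So the algorithm is correct. At $\theta=0$ it continues with probability at most $2d^{-1/3}$. Hence $\bar\tau_0\le Cd^{5/3}/\epsilon^2\ll\Gamma_0$.

## 6 Summary and discussion

At a fixed confidence level, the cost of linear thresholding is governed by the oracle complexity $\Gamma_\theta$, which can far exceed $T^\star_\theta\log(1/\delta)$. An adaptive algorithm can beat the oracle polynomially at a favoured parameter, but not throughout a smooth window. With a perturbed threshold, a single elimination algorithm is optimal on average up to a universal constant and lower-order terms.

Theorem 3.1 compares the distributions of $\bar\tau_\theta$ and $\Gamma_\theta$ within each window. It does not bound the measure of the set where $\bar\tau_\theta\ll\Gamma_\theta$. We do not know whether its factor $\log d$ or the power $d^3$ is necessary, and we have not optimized constants. The proofs rely on Gaussian posteriors and repeated pulls. They do not cover generalized linear rewards or single-use arms, the two extensions proposed by Ochoa Rivera and Tewari (2024).

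## 7 Appendix

Throughout, $r_k=2^k\epsilon$. For $q\ge0$ put
$$H_q=\sum_{k\ge q}(k+2)\frac{V(S(r_k))}{r_k^2}.$$
By (7), F1 and F2, every design $B\succeq D(S,k)$ satisfies
$$\mathbb P\Big(\max_{a\in S}|x_a^\top Z_B|>(1+t)\frac{r_k}8\Big)\le\delta_k^{\,t^2}\qquad(t\ge0).\tag{8}$$

**Lemma 7.1.** *For every $k\ge0$, we have $c\,V(S(r_k))/r_k^2\le\Gamma_\theta\le CH_0$.*

*Proof.* Let $B$ be feasible in Definition 2.2. Arms in $S(r_k)$ have $\Delta_a\le2r_k$. The normal tail bound for a single arm gives $\sigma(S(r_k),B)\le Cr_k/\sqrt{\log(1/\delta)}$. The maximum error over $S(r_k)$ has a median at most $2r_k$, so F2 gives $w(S(r_k),B)\le Cr_k$. Rescaling $B$ to mass one proves the first inequality.

For the second, let $B$ be the sum of the designs $D(S(r_k),k)$ up to the first $k$ with $S(r_k)=\mathcal A$. By (8) with $t=1$, with probability at least $1-\delta$ the error on each $S(r_k)$ is at most $r_k/4$. If $k$ is least with $a\in S(r_k)$, then $\Delta_a\ge r_k/2$. So $B$ is feasible, and $|B|\le CH_0$ by (7). ∎

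**Lemma 7.2.** *Fix $\theta$ and $\rho$. Run Algorithm 1 from any starting index $k_1$, either with rounding or by observing its designs exactly. For $k<k_1$ and every increasing set function $\Phi\ge0$,*
$$\mathbb E\,\Phi(S_k)\le\sum_{j\ge1}16^{1-j}\,\Phi(S(r_{k+j})).\tag{9}$$
*Consequently $\mathbb E\sum_{q\le k<k_1}|D(S_k,k)|\le CH_q$.*

*Proof.* Suppose $S_k\not\subseteq S(r_{k+j})$ for some $j\ge1$. Then some arm of $S_{k+1}$ was estimated with error above $(2^j-1)r_k$. Apply (8) at stage $k+1$ with $t=2^{j+2}-5\ge j$. The event has probability at most $16^{-j}$, which proves (9).

For the last claim, combine (7) with (9) for $\Phi=V$, and use $16^{1-j}/r_k^2=16\cdot4^{-j}/r_{k+j}^2$. ∎

*Proof of Theorem 4.1.* By (8), with probability at least $1-\delta$ every stage $k$ estimates all its active arms to within $r_k/4$. On this event, an arm removed at a stage $k\ge1$ is placed on its true side of $\rho$. An arm removed at stage $0$ can be misplaced only if it lies within $\epsilon/4$ of $\rho$. So the algorithm is correct.

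The first design has mass at most $C(k_0+2)$. Lemma 7.2 and the rounding theorem give
$$\bar\tau_\theta\le C(H_0+N_1).\tag{10}$$
By Lemma 7.1, the terms of $H_0$ with $k\le k_0$ sum to at most $C(k_0+1)^2\Gamma_\theta$. The other terms sum to at most $C(k_0+1)$, because $r_{k_0}^2\ge V(\mathcal A)$. ∎

We now work in the setting of Theorem 4.2. The assumption on the density of $\rho$ implies
$$\mathbb Ef(\theta,\rho+t)\le e\,\mathbb Ef(\theta,\rho)\qquad\text{for all }f\ge0\text{ and }|t|\le s.\tag{11}$$

**Lemma 7.3.** *For every $q\ge0$, we have $\mathbb EH_q\le C(q+1)^22^{-q}\,\mathbb EQ+CN_0$.*

*Proof.* For $k\ge1$, the set $S(r_k)$ is the union of the $2^k$ tolerance bands around the thresholds $\rho+j\epsilon$, with $j$ odd and $|j|<2^k$.

Adding designs shows that $g$ is subadditive. Adding designs that each have $w\le1$ on one band, and using F3, shows that $W$ of the union is at most $C(k+1)$ times the sum of the values of $W$ on the bands. For $r_k\le s$, inequality (11) therefore gives
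$$\mathbb E\,\frac{V(S(r_k))}{r_k^2}\le C(k+1)2^{-k}\,\mathbb EQ .$$
For $r_k>s$, use $V(S(r_k))\le V(\mathcal A)$. Summing over $k\ge q$ proves the lemma. ∎

*Proof of Theorem 4.2.* Part 1 follows from Lemmas 7.1 and 7.3. Part 3 follows from (10), Lemma 7.3 and part 1.

For part 2, take a correct algorithm with $T=\mathbb E\tau<\infty$, and write $\bar\tau(\theta,\rho)$ for its sample complexity. By part 1, it suffices to prove
$$\mathbb EQ\le C(T+N_0).\tag{12}$$
Lemma 3.2 gives
$$g(S(r))\log(1/\delta)\le8r^2\,\bar\tau(\theta,\rho)\qquad(r\ge\epsilon).\tag{13}$$
So it remains to control $\mathbb E\,W(S(\epsilon))$.

Let $q\ge2$ be a universal integer, chosen at the end. Until then, the constants $C$ do not depend on $q$. Let $k_1$ be the largest $k$ with $r_k\le s$. If $k_1\le q$, then $Q\le V(\mathcal A)/\epsilon^2\le4^{q+1}N_0$ and we are done. Assume $k_1>q$.

**Step 1: coarse localization.** As a thought experiment, run stages $k_1,\dots,q$ of Algorithm 1, observing the designs exactly. Put $S=S_q$. Then observe one more design $D'$ with $\sigma(S,D')\le\epsilon$ and $|D'|\le2g(S)/\epsilon^2$.

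Let $\mathcal F$ be generated by $\rho$ and these observations. Given $\mathcal F$, we have $\theta\sim N(m,B^{-1})$ for a design $B$ with
$$w(S,B)\le r_q/8,\qquad\sigma(S,B)\le\epsilon .$$
By (9) and (13), $\mathbb E\,g(S)\le C4^q\epsilon^2T$. The prior and the first stage have mass at most $CN_0$. Lemmas 7.2 and 7.3 now give
$$\mathbb E|B|\le Cq^22^{-q}\,\mathbb EQ+CN_0+C4^qT,\qquad\frac{\mathbb E\,W(S)}{\epsilon^2}\le C4^q(\mathbb EQ+N_0).\tag{14}$$

**Step 2: moving the threshold.** Let $S'=\{a\in S:|x_a^\top m-\rho|\le r_q\}$. It is the union of the $2^q$ sets
$$S'_j=\{a\in S:|x_a^\top m-\rho-j\epsilon|\le\epsilon\},\qquad j\text{ odd},\ |j|<2^q.$$
Conditionally on $\mathcal F$, apply Lemma 3.3, with $J=1$ and $\ell=\epsilon$, to the given algorithm run at threshold $\rho+j\epsilon$. We obtain designs $\bar A_j$ with
$$w(S'_j,B+2\bar A_j)\le6\epsilon,\qquad|\bar A_j|=\mathbb E[\bar\tau(\theta,\rho+j\epsilon)\mid\mathcal F].$$
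By F1 and F3, $w(S',B+2\sum_j\bar A_j)\le(6+\sqrt{2q})\,\epsilon$. By (11), $\mathbb E|\bar A_j|\le eT$. Hence
$$\mathbb E\,W(S')/\epsilon^2\le Cq\,\big(\mathbb E|B|+2^qT\big).\tag{15}$$

**Step 3: returning to $\theta$.** Let $\mathcal E=\{\max_{a\in S}|x_a^\top(\theta-m)|\le r_q/2\}$. By F2,
$$\mathbb P(\mathcal E^{\mathsf c}\mid\mathcal F)\le\exp\Big(-\frac{(3r_q/8)^2}{2\epsilon^2}\Big)\le\exp(-4^{q-2}).$$
On $\mathcal E$ we have $S(\epsilon)\cap S\subseteq S'$. Therefore
$$W(S(\epsilon))\,\mathbf 1\{S(\epsilon)\subseteq S\}\le W(S')+W(S)\,\mathbf 1_{\mathcal E^{\mathsf c}}.$$
For every fixed $(\theta,\rho)$, inequality (8) shows that $S(\epsilon)\subseteq S$ with probability at least $1-\delta$. Take expectations, and use (13), (14) and (15):
$$\mathbb EQ\le C\Big(q^32^{-q}+4^q\exp(-4^{q-2})\Big)\mathbb EQ+Cq\,4^q\,(T+N_0).$$

Choose $q$ so that the coefficient of $\mathbb EQ$ on the right is at most $1/2$. Since $\mathbb EQ\le V(\mathcal A)/\epsilon^2$ is finite, that term can be moved to the left. This proves (12). ∎
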